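\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\lse}{\hat{\theta}_n}

\title{Sample Complexity of Scalar Sign-Perturbed Sums:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sign-Perturbed Sums (SPS) method turns a finite sample into a confidence
region with prescribed coverage. For scalar linear regression with subgaussian
noise, Szentp\'eteri and Cs\'aji showed that the probability that the SPS
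interval reaches a given distance from the true parameter decays geometrically
in the sample size. They treated three regressor models in turn. We give one
short proof for all three: check the signs of two linear functions at two
points, and take the expectation of a product. The only probabilistic
inequality needed is Markov's. The argument also lowers the prefactor, halves
the radius bound for the outer approximation, and doubles the exponent for
unbounded regressors. In that last model we assume independent regressors. The
original statement omits this hypothesis, and we show that it is false without
it.
\end{abstract}

\noindent\textit{Keywords:} system identification, randomized methods,
confidence intervals, sample complexity

\section{Introduction}

A model fitted to data is of limited use without a statement about its
accuracy. In system identification, the classical statements of this kind are
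asymptotic \citep{Ljung1999}. The SPS method of \citet{Csaji2015}, like the
earlier method of \citet{Campi2005}, offers a guarantee at every sample size.
If the noises are independent and symmetric, its region covers the true
parameter with exactly the prescribed probability. \citet{Weyer2017} proved
that the regions are strongly consistent, and \citet{Care2022} gave a condition
for their boundedness.

The first finite-sample bounds on the size of the regions are due to
\citet{SC2023}, henceforth SC. Their main result concerns the scalar SPS region
$\Cp$ of level $p=1-q/m$, built from $n$ observations with $\sigma$-subgaussian
noise. It states that, for every $\eps>0$,
\begin{equation}\label{eq:SC}
\BP\Big(\sup_{\theta\in\Cp}|\theta-\theta^*|\ge\eps\Big)
\le 4(m-q)\left(\frac12+\frac12
\exp\Big(-\frac{\eps^2\varphi_{\min}^2}{2\sigma^2}\Big)\right)^{n-1}.
\end{equation}
This is their Theorem 3 for a ``constant in noise'', where
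$\varphi_t=\varphi_{\min}=1$, and their Theorem 6 for regressors with
$|\varphi_t|\ge\varphi_{\min}>0$. Their Theorem 10 is a counterpart for
unbounded random regressors.

SC begin with $m=2$ and solve a quadratic equation for the endpoints of the
interval. The endpoints are ratios with random denominators, and four lemmas
are devoted to them. For \eqref{eq:SC}, SC condition on the number of positive
signs, apply Hoeffding's inequality and sum against the binomial law. For
unbounded regressors they construct a subgaussian martingale and invoke a
self-normalized inequality of \citet{Bercu2008}. A separate argument passes to
general $m$.

Later papers treat vector parameters, outer ellipsoids and ridge regression
\citep{SC2024a,SC2024b,SC2026}. They rely on matrix concentration under a
coherence assumption, and their bounds have a different form.
\citet{Tamas2024} analyze a median-of-means variant for heavy tails, and
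\citet{Zinovev2026} extends the outer approximation to vector means and proves
its asymptotic efficiency. The original proof of \eqref{eq:SC} is the simplest
earlier one that we know.

Our proof never computes the endpoints, so the random denominators do not
arise. Its ingredients are classical. Locating the root of a monotone
estimating function by its sign at a fixed point is a standard device for
M-estimators \citep{Huber1964}, and bounding an indicator by an exponential is
the method of \citet{Chernoff1952}. Intervals based on subsamples go back to
\citet{Hartigan1969}, and the roots of our ``half sums'' are the endpoints
found by SC. A rate of the form in \eqref{eq:SC} also appears in the bandit
regret bound of \citet{Khorasani2023}. What we add is the observation that the
first two devices suffice for the whole scalar analysis.

The contributions are the following.
\begin{enumerate}
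\item A short, self-contained proof of one inequality for arbitrary exogenous
regressors, which contains \eqref{eq:SC} with $m-q$ improved to $(m-1)/q$.
\item The same inequality for the outer approximation, where SC lose a factor
of two in the radius.
\item A stronger form of Theorem 10 of SC for independent regressors, obtained
without martingales, and a counterexample to its printed form, which allows
dependent ones.
\end{enumerate}
Section~\ref{sec:sps} fixes the setting, and Section~\ref{sec:main} contains
all the proofs. The old and new bounds are evaluated in Section~\ref{sec:num},
and Section~\ref{sec:conc} concludes.

\section{The Sign-Perturbed Sums algorithm}\label{sec:sps}

\subsection{Problem setting and assumptions}

We observe $n\ge2$ pairs $(\varphi_t,y_t)$ of real random variables that
satisfy
\[
y_t=\varphi_t\theta^*+w_t,\qquad t=1,\dots,n,
\]
with an unknown constant $\theta^*$. The user picks integers $0<q<m$, sets
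$p=1-q/m$, and draws signs $\alpha_{i,t}\in\{-1,1\}$ for $1\le i\le m-1$ and
$1\le t\le n$. We assume the following.
\begin{itemize}
\item[B1] \emph{The noises are independent, and there is a $\sigma>0$ such that
$\BE[\exp(\lambda w_t)]\le\exp(\lambda^2\sigma^2/2)$ for all $t$ and all
$\lambda\in\BR$.}
\item[B2] \emph{The sequence $\{\varphi_t\}$ is independent of $\{w_t\}$, and
$\varphi_t\ne0$ almost surely.}
\item[B3] \emph{For each $i$, $\alpha_{i,1}=1$ and $\alpha_{i,2}=-1$. The other
signs are uniform, independent of each other, and independent of the data.}
\end{itemize}
These conditions hold in all three models of SC, who also fix the first two
signs in order to keep the region bounded. Symmetry and nonatomicity of the
noises will not be needed.

\subsection{The SPS region and its outer approximation}

SPS compares a reference sum with $m-1$ perturbed sums,
\[
S_0(\theta)\doteq\sum_{t=1}^n\varphi_t(y_t-\varphi_t\theta),\qquad
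S_i(\theta)\doteq\sum_{t=1}^n\alpha_{i,t}\,\varphi_t(y_t-\varphi_t\theta).
\]
A parameter $\theta$ belongs to $\Cp$ if at least $q$ of the values
$S_1^2(\theta),\dots,S_{m-1}^2(\theta)$ exceed $S_0^2(\theta)$, with ties
broken at random. However the ties are broken, each point of $\Cp$ lies in at
least $q$ of the closed sets
\[
I_i\doteq\{\theta\in\BR: S_0^2(\theta)\le S_i^2(\theta)\},\qquad i=1,\dots,m-1.
\]
For $c\in\BR$, put $\rho_i(c)\doteq\sup_{\theta\in I_i}|\theta-c|$, and let
$\rho(c)$ be the $q$th largest of these numbers. Then, with
$\sup\emptyset=0$,
\begin{equation}\label{eq:rho}
\sup_{\theta\in\Cp}|\theta-c|\le\rho(c).
\end{equation}

The outer approximation $\Op$ is the set where $S_0^2$ is at most the $q$th
largest of the values $\sup_{I_i}S_0^2$ \citep[Section VI]{Csaji2015}. We have
$S_0(\theta)=(\lse-\theta)\sum_t\varphi_t^2$, where
$\lse=\sum_t\varphi_ty_t/\sum_t\varphi_t^2$ is the least-squares estimate.
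Hence $\Op$ is the closed interval with center $\lse$ and radius $\rho(\lse)$.

\section{Sample complexity of SPS}\label{sec:main}

Fix $\eps>0$ and write
\[
\lambda\doteq\frac{\eps}{\sigma^2},\qquad
g_t\doteq\exp\Big(-\frac{\eps^2\varphi_t^2}{2\sigma^2}\Big),\qquad
K\doteq\frac{4(m-1)}{q}.
\]
Note that $K\le4(m-q)$, because $q(m-q)-(m-1)=(q-1)(m-q-1)\ge0$.

\subsection{``Constant in noise'' and regressors bounded from below}

The $i$th row of signs splits the sample into the two sets
$J_{i,b}\doteq\{t:\alpha_{i,t}=b\}$, $b=\pm1$. The corresponding
\emph{half sums} are
\[
T_{i,b}(\theta)\doteq\sum_{t\in J_{i,b}}\varphi_t(y_t-\varphi_t\theta).
\]
We start with a deterministic lemma.

\begin{lem}\label{lem:sign}
For every realization of the data and the signs, and every $c\in\BR$,
\begin{equation}\label{eq:key}
q\,\BI\big(\rho(c)\ge\eps\big)\le
\sum_{i=1}^{m-1}\ \sum_{b,s\in\{-1,1\}}\exp\big(\lambda s\,T_{i,b}(c+s\eps)\big).
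\end{equation}
\end{lem}

\begin{proof}
Suppose that the four exponents belonging to an index $i$ are negative. That
is, both half sums are negative at $c+\eps$ and positive at $c-\eps$. Since
they are nonincreasing in $\theta$,
\[
S_0^2(\theta)-S_i^2(\theta)=4\,T_{i,1}(\theta)\,T_{i,-1}(\theta)>0
\qquad\text{whenever }|\theta-c|\ge\eps .
\]
Thus the closed set $I_i$ lies in $(c-\eps,c+\eps)$, and $\rho_i(c)<\eps$.
Consequently, each $i$ with $\rho_i(c)\ge\eps$ contributes at least $1$ to the
right side of \eqref{eq:key}. If $\rho(c)\ge\eps$, there are at least $q$ such
indices.
\end{proof}

The main theorem follows by taking expectations.

\begin{thm}\label{thm:main}
Under B1--B3,
\begin{equation}\label{eq:main}
\BP\Big(\sup_{\theta\in\Cp}|\theta-\theta^*|\ge\eps\Big)\le
\beta_n(\eps)\doteq
K\,\BE\bigg[\frac{g_1+g_2}{2}\prod_{t=3}^n\frac{1+g_t}{2}\bigg].
\end{equation}
If $|\varphi_t|\ge\varphi_{\min}$ almost surely for all $t$, then
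\begin{equation}\label{eq:bounded}
\beta_n(\eps)\le K\left(\frac12+\frac12
\exp\Big(-\frac{\eps^2\varphi_{\min}^2}{2\sigma^2}\Big)\right)^{n-1},
\end{equation}
and in particular \eqref{eq:SC} holds.
\end{thm}

\begin{proof}
By \eqref{eq:rho}, it suffices to bound $\BP(\rho(\theta^*)\ge\eps)$. Take
$c=\theta^*$ in \eqref{eq:key}, and let $\BE_w$ denote the expectation over the
noises, with the regressors and signs held fixed. By B1 and
$\lambda^2\sigma^2/2-\lambda\eps=-\eps^2/(2\sigma^2)$,
\begin{equation}\label{eq:product}
\BE_w\exp\big(\lambda s\,T_{i,b}(\theta^*+s\eps)\big)
=\prod_{t\in J_{i,b}}\BE_w\exp\big(\lambda s\varphi_tw_t-\lambda\eps\varphi_t^2\big)
\le\prod_{t\in J_{i,b}}g_t .
\end{equation}
Now average over the signs. Each $t\ge3$ belongs to $J_{i,b}$ independently
with probability $1/2$, so it contributes the factor $(1+g_t)/2$. The first two
indices contribute $g_1$ if $b=1$ and $g_2$ if $b=-1$. Summing over $i,b,s$,
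averaging over the regressors and dividing by $q$ gives \eqref{eq:main}.

If $|\varphi_t|\ge\varphi_{\min}$, then each of the $n-1$ factors in
\eqref{eq:main} is at most the base of the power in \eqref{eq:bounded}; for the
first factor we use $g_1\le1$.
\end{proof}

This completes the proof of Theorems 3 and 6 of SC. The independence of the
regressors from one another, which their Theorem 6 assumes, was not used.
Moreover, $K<4/(1-p)$, so at a fixed confidence level the prefactor stays
bounded as $m$ grows.

Lemma~\ref{lem:sign} holds for every realization, so the center $c$ may be
random. This takes care of the outer approximation.

\begin{cor}\label{cor:outer}
Under B1--B3,
\[
\BP\Big(\sup_{\theta\in\Op}|\theta-\lse|\ge\eps\Big)\le\beta_n(\eps).
\]
\end{cor}

\begin{proof}
The supremum equals $\rho(\lse)$, so we take $c=\lse$ in \eqref{eq:key}. Write
$J=J_{i,b}$, $R=\sum_{t\in J}\varphi_t^2$ and
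$\kappa=R/\sum_{t=1}^n\varphi_t^2$. Since
$\lse-\theta^*=\sum_t\varphi_tw_t/\sum_t\varphi_t^2$,
\[
s\,T_{i,b}(\lse+s\eps)
=s\sum_{t=1}^n\big(\BI(t\in J)-\kappa\big)\varphi_tw_t-\eps R .
\]
The squared coefficients of the noises add up to $R-2\kappa R+\kappa R\le R$.
Hence B1 gives
\[
\BE_w\exp\big(\lambda s\,T_{i,b}(\lse+s\eps)\big)
\le\exp\big(\lambda^2\sigma^2R/2-\lambda\eps R\big)=\prod_{t\in J}g_t .
\]
This is the bound \eqref{eq:product}, and the remaining averaging is unchanged.
\end{proof}

Together with \eqref{eq:bounded}, this implies Corollaries 4 and 7 of SC.
Their bounds have $8\sigma^2$ in place of $2\sigma^2$, which corresponds to a
radius twice as large.

\subsection{Unbounded regressors}

For identically distributed, integrable regressors, Theorem 10 of SC states
that
\begin{equation}\label{eq:SC10}
\BP\Big(\sup_{\theta\in\Cp}|\theta-\theta^*|\ge\eps\Big)
\le4(m-q)\left(\frac{1+\BE[g_1^2]}{2}\right)^{(n-1)/4}.
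\end{equation}
If the regressors are also independent, a stronger bound can be read off from
\eqref{eq:main}. It needs no integrability of the regressors and no condition
on the variances of the noises beyond B1.

\begin{thm}\label{thm:iid}
Assume B1--B3 and let the regressors be i.i.d. Then
\begin{equation}\label{eq:iid}
\beta_n(\eps)\le K\left(\frac{1+\BE[g_1]}{2}\right)^{n-1}
\le K\left(\frac{1+\BE[g_1^2]}{2}\right)^{(n-1)/2},
\end{equation}
and in particular \eqref{eq:SC10} holds.
\end{thm}

\begin{proof}
Let $\gamma=\BE[g_1]\le1$. By independence,
$\beta_n(\eps)=K\gamma\,((1+\gamma)/2)^{n-2}$. It remains to note that
$\gamma\le(1+\gamma)/2$ and
$((1+\gamma)/2)^2\le(1+\gamma^2)/2\le(1+\BE[g_1^2])/2\le1$.
\end{proof}

For i.i.d.\ $\mathcal N(0,\sigma_\varphi^2)$ regressors,
$\BE[g_1^k]=(1+k\eps^2\sigma_\varphi^2/\sigma^2)^{-1/2}$ for $k=1,2$, so
\eqref{eq:iid} also gives the Gaussian bound in Corollary 11 of SC. By
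Corollary~\ref{cor:outer}, these bounds apply to $\Op$ as well.

The proof of \eqref{eq:SC10} in SC uses
$\BE\prod_tf_t\le\prod_t(\BE f_t^2)^{1/2}$ for $n$ nonnegative factors. This is
valid for independent factors, but not in general. The next example satisfies
every printed hypothesis of their Theorem 10 and Corollary 11, with $\sigma=1$.

\begin{prop}\label{prop:counter}
Let $\xi,w_1,w_2,\dots$ be independent standard normal variables, let
$\varphi_t=\xi$ for all $t$, and assume B3. Then
\[
\BP\Big(\sup_{\theta\in\Cp}|\theta-\theta^*|\ge\eps\Big)
\ge\frac2\pi\arctan\frac{1}{\eps\sqrt n},
\]
and \eqref{eq:SC10} fails for all sufficiently large $n$.
\end{prop}

\begin{proof}
We have $S_0(\lse)=0$ and $S_i(\lse)=\xi\sum_t(\alpha_{i,t}-\bar\alpha_i)w_t$,
where $\bar\alpha_i=\frac1n\sum_t\alpha_{i,t}$. The signs in a row are not all
equal, so $S_i(\lse)\ne0$ almost surely for every $i\ge1$. Thus $\lse\in\Cp$
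almost surely. The variable
$\sqrt n(\lse-\theta^*)=(n^{-1/2}\sum_tw_t)/\xi$ is standard Cauchy, which
gives the lower bound. That bound has order $n^{-1/2}$, while the right side of
\eqref{eq:SC10} decays geometrically because $\BE[g_1^2]<1$.
\end{proof}

Under the printed hypotheses, a correct statement keeps the expectation outside
the power. Put $h_t=(1+g_t)/2\ge g_t$. For $j=1,2$, the inequality of
arithmetic and geometric means gives
$g_j\prod_{t\ge3}h_t\le(h_j^{n-1}+\sum_{t\ge3}h_t^{n-1})/(n-1)$. Therefore,
identically distributed regressors with arbitrary dependence satisfy
\[
\beta_n(\eps)\le K\,\BE\bigg[\Big(\frac{1+g_1}{2}\Big)^{n-1}\bigg].
\]

\section{Numerical comparison}\label{sec:num}

We evaluate the bounds at the parameters that SC use in their experiments:
$n=400$, $\sigma^2=1/3$ and failure probability $\delta=0.1$. Let
$\eta=2(\delta/K)^{1/(n-1)}-1$, which is positive in all the cases below.
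Setting \eqref{eq:bounded} equal to $\delta$ gives the radius
$\eps=\sigma\sqrt{-2\ln\eta}$ for $\varphi_t=1$. The first bound in
\eqref{eq:iid} gives $\eps=\sigma\sqrt{\eta^{-2}-1}$ for i.i.d.\ standard
normal regressors.

Table~\ref{tab:num} lists the results, with an additional row at the $95\%$
level. The entries are values of the formulas, not simulation results. For a
constant in noise and $m=2$, the two bounds for $\Cp$ coincide. The other rows
show the three improvements separately.

\begin{table}[ht]
\centering
\caption{Radii guaranteed with probability at least $0.9$.}
\label{tab:num}
\medskip
\begin{tabular}{llccc}
\hline
Regressors & Region and center & $(m,q)$ & SC & This paper\\
\hline
$\varphi_t=1$ & $\Cp$, $\theta^*$ & $(2,1)$ & 0.111 & 0.111\\
$\varphi_t=1$ & $\Cp$, $\theta^*$ & $(100,5)$ & 0.167 & 0.150\\
$\varphi_t=1$ & $\Op$, $\lse$ & $(2,1)$ & 0.223 & 0.111\\
i.i.d.\ $\mathcal N(0,1)$ & $\Cp$, $\theta^*$ & $(2,1)$ & 0.165 & 0.112\\
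\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

The geometric bound of Szentp\'eteri and Cs\'aji is the expectation of one
deterministic inequality. Its base has a direct meaning: an observation is left
out of a half sum with probability $1/2$, and otherwise contributes a factor of
at most $g_t$. The same computation covers constant, bounded and unbounded
regressors, all $m$ and $q$, and the outer approximation. Lemma~\ref{lem:sign}
depends on the order of the real line, and we leave open whether vector
parameters admit a comparably short argument.

\end{document}
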